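# The Combined Homotopy Method Can Reach the Worst Feasible Point from Every Initial Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the combined homotopy interior point method on an arbitrary bounded feasible set of dimension $d$, given by $C^\infty$ constraints that satisfy the Mangasarian-Fromovitz and normal cone conditions. For even $d\ge2$ we construct $C^\infty$ objectives for which the path from every initial point ends at the unique worst feasible point, although all other Karush-Kuhn-Tucker points are efficient. For every $d\ge3$, all paths can be made to end at one strict saddle point of nearly worst value. For odd $d\ge3$, all paths can instead be made to accumulate at the entire boundary. In even dimension the first phenomenon persists for polynomial objectives with probability arbitrarily close to one. When all the data are real-analytic, the initial points that lead to efficient solutions never form a null set.

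**Keywords:** Multiobjective Programming; Homotopy Method; Efficient Solution; MFCQ; Normal Cone Condition; Counterexample

## 1. Introduction

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and we read inequalities between vectors componentwise. The multiobjective programming problem (MOP) is
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,$$
where $f,g,h$ map $\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^s$. Throughout, these maps are $C^\infty$ and $d=n-s\ge1$. Put
$$\Omega=\{g<0,\ h=0\},\qquad \overline\Omega=\{g\le0,\ h=0\},\qquad \partial\Omega=\overline\Omega\setminus\Omega,$$
$$I(x)=\{i:g_i(x)=0\},\qquad \Lambda^{++}=\Big\{\lambda\in\mathbb R^p_{++}:\sum\lambda_i=1\Big\}.$$

A feasible point is *efficient* if no feasible point is at least as good in all objectives and better in one. A feasible point $x$ is a *Karush-Kuhn-Tucker (KKT) point* if
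$$\nabla f(x)^{\rm T}\lambda+\nabla g(x)^{\rm T}u+\nabla h(x)^{\rm T}v=0,\qquad u_ig_i(x)=0\quad(1\le i\le m)\tag{1}$$
for some $\lambda\in\mathbb R^p_+\setminus\{0\}$, $u\in\mathbb R^m_+$ and $v\in\mathbb R^s$.

Homotopy methods that work from almost every initial point go back to Kellogg, Li and Yorke (Ref. [2]) and to Chow, Mallet-Paret and Yorke (Ref. [3]). In 1996, Lin, Li and Yu (Ref. [4]) applied a combined homotopy interior point method to nonconvex programs. The method was carried over to convex multiobjective programs in 2003 (Ref. [5]) and to (MOP) in 2008 (Ref. [6]). For an initial point
$$\omega^0=(x^0,\lambda^0,u^0,0)\in W:=\Omega\times\Lambda^{++}\times\mathbb R^m_{++}\times\{0\},$$
it follows the zeros $(\omega,\mu)=(x,\lambda,u,v,\mu)\in\Omega\times\mathbb R^{p+m}_{++}\times\mathbb R^s\times(0,1]$ of
$$H_{\omega^0}(\omega,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla f(x)^{\rm T}\lambda+\nabla g(x)^{\rm T}u\big)+\nabla h(x)^{\rm T}v+\mu(x-x^0)\\ h(x)\\ \big(u_ig_i(x)-\mu u_i^0g_i(x^0)\big)_{i\le m}\\ \Big((1-\mu)\big(1-\sum_j\lambda_j\big)-\mu\big(\lambda_i^{2/5}-(\lambda_i^0)^{2/5}\big)\Big)_{i\le p}\end{bmatrix}.\tag{2}$$

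Yao and Song (Ref. [1]) work under three assumptions.

**(A1)** $\Omega$ is bounded and not empty.

**(A2′)** (MFCQ) At each $x\in\overline\Omega$, the matrix $\nabla h(x)$ has rank $s$, and some $q\in\mathbb R^n$ satisfies $\nabla h(x)q=0$ and $\nabla g_i(x)q>0$ for $i\in I(x)$.

**(A3)** (Normal cone condition) At each $x\in\overline\Omega$ we have $(x+N(x))\cap\overline\Omega=\{x\}$, where
$$N(x)=\Big\{\sum_{i\in I(x)}u_i\nabla g_i(x)^{\rm T}+\nabla h(x)^{\rm T}v:\ u_i\ge0,\ v\in\mathbb R^s\Big\}.$$

Their conclusion is the following.

**Theorem 1.1** (Ref. [1], Theorem 2.4) *Under* (A1), (A2′) *and* (A3), *for almost every $\omega^0$ a smooth curve of zeros of* (2) *issues from $(\omega^0,1)$. It has limit points as $\mu\to0$, and all of them solve* (1).

A KKT point need not be efficient, as the recent continuation of this work in Ref. [7] points out. One might nevertheless expect a random initial point to exclude the worst KKT points, since gradient descent and many related methods avoid strict saddles almost surely (Ref. [8]). At the least, one might expect some initial point to succeed, so that restarts would help.

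We show that both expectations fail on every feasible set of dimension $d\ge2$ that satisfies (A1), (A2′) and (A3). Stronger constraint qualifications or convexity of the constraints therefore cannot restore them. Under these three assumptions we prove the following.

- If $d$ is even, there are $C^\infty$ objectives for which every path ends at a prescribed interior point. That point is the unique, nondegenerate maximizer of every objective and the only inefficient KKT point (Theorem 2.8). On any compact set of initial points, convergence to a maximizer is stable under perturbation of the objectives (Corollary 2.9).
- If $d\ge3$, there are $C^\infty$ objectives for which every path ends at the only inefficient KKT point, a strict saddle of nearly worst value (Theorem 2.10).
- If $d\ge3$ is odd, there are $C^\infty$ objectives for which every path accumulates at all of $\partial\Omega$ (Theorem 2.11).
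- If all the data are real-analytic, then for each $\lambda^0$ a nonempty open set of pairs $(x^0,u^0)$ leads only to efficient solutions (Theorem 2.12).

The closest earlier examples that we know concern one particular barrier trajectory. Gould and Toint (Ref. [9]) found barrier minimizers whose limit violates the strong second-order necessary condition. Refs. [10,11] contain badly behaved and nonconvergent central paths of convex programs. Here a single problem has to control the paths from all initial points at once.

The main device is Lemma 2.6, which turns a gradient along the faces of many small boxes without creating stationary points. It is in the spirit of holonomic approximation (Ref. [12]), but we prove it directly. Lemmas 2.1 and 2.2 adapt the boundedness proof of Ref. [1], and the degree argument in Lemma 2.5 is classical (Refs. [3,13]). Theorem 2.12 parallels the stability of minimizers for analytic gradient flows (Ref. [14]). Section 2 contains the precise statements and the proofs, which do not use Theorem 1.1.

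## 2. Main Results

Conditions (A1), (A2′) and (A3) are assumed throughout this section.

The set $M=\{x:h(x)=0,\ \operatorname{rank}\nabla h(x)=s\}$ is a $d$-dimensional manifold containing $\overline\Omega$. A curve in $M$ that leaves $x\in\partial\Omega$ with velocity $-q$ enters $\Omega$ at once. Thus $\overline\Omega$ is the closure of $\Omega$ and is compact.

Let $P_x$ be the orthogonal projection onto $T_xM$, and let $\operatorname{grad}$ denote the gradient on $M$. Put
$$N_0(x)=P_xN(x)=\Big\{\sum_{i\in I(x)}c_i\operatorname{grad}g_i(x):c_i\ge0\Big\}.$$
Condition (A3) says that
$$P_x(y-x)\notin N_0(x)\qquad\text{for distinct }x,y\in\overline\Omega.\tag{3}$$
We call $x\in\overline\Omega$ *stationary* for a function $\beta$ if $-\operatorname{grad}\beta(x)\in N_0(x)$. By (A2′), minimizers on $\overline\Omega$ are stationary.

We first eliminate the multipliers. At a zero of (2), all the differences $\lambda_i^{2/5}-(\lambda_i^0)^{2/5}$ equal $(1-\mu)(1-\sum\lambda_j)/\mu$. If this number were positive, we would have $\sum\lambda_j>1$, which makes it nonpositive. A negative value is excluded in the same way. Hence $\lambda=\lambda^0$. The same holds with any positive exponent, so our results also cover the exponent $3/2$ used in Ref. [7].

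Put
$$F=\sum\lambda_i^0f_i,\qquad w_i=-u_i^0g_i(x^0)>0,\qquad B=-\sum w_i\log(-g_i).$$
The third block of (2) gives $u_i=\mu w_i/|g_i(x)|$, and the normal part of the first block determines $v$. What remains is
$$\begin{aligned}E(x,\mu)&:=(1-\mu)\operatorname{grad}F(x)+\mu G(x,\mu)=0,\\ G(x,\mu)&:=P_x(x-x^0)+(1-\mu)\operatorname{grad}B(x).\end{aligned}\tag{4}$$
So the zero set of (2) is a smooth graph over $Z=\{(x,\mu)\in\Omega\times(0,1]:E(x,\mu)=0\}$.

For every $\omega^0\in W$, let the *path* $\Gamma$ be the connected component of $Z$ through $(x^0,1)$, and let $Y\subset\Omega$ be its projection. Its *limit set* is
$$L(\omega^0)=\{\lim x^k:(x^k,\mu_k)\in\Gamma,\ \mu_k\to0\}.$$
Every curve of zeros issuing from $(\omega^0,1)$ lies over $\Gamma$. When $0$ is a regular value of $H_{\omega^0}$, the set $\Gamma$ is the usual homotopy curve.

**Lemma 2.1** *Let $x^k\in\Omega$ tend to $x\in\overline\Omega$. Let $c^k\in\mathbb R^m_+$ satisfy $c_i^k\to0$ for $i\notin I(x)$, and suppose that $\sum_ic_i^k\operatorname{grad}g_i(x^k)\to z$. Then $z\in N_0(x)$.*

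**Proof:** Take $q$ from (A2′) at $x$. For $i\in I(x)$, the numbers $\langle\operatorname{grad}g_i(x^k),q\rangle$ have positive limits. Taking the inner product of the sum with $q$ therefore shows that $c^k$ is bounded. Now pass to a convergent subsequence. ∎

**Lemma 2.2** *Let $x^k\in\Omega$ tend to $x\in\partial\Omega$, and let $G_k$ be the fields in* (4) *for a sequence of initial points tending to $\omega^0\in W$. Let $\mu_k\in[0,1]$, $t_k\ge0$ and $z^k\to z\in N_0(x)\setminus\{0\}$. Put*
$$R_k=G_k(x^k,\mu_k)+t_kz^k.$$
*If $R_k$ is bounded, then $\mu_k\to1$. Moreover, $R_k$ cannot tend to $0$.*

**Proof:** With $q$ as above, $\langle\operatorname{grad}B_k(x^k),q\rangle\to+\infty$ and $\langle z,q\rangle>0$. So if $R_k$ is bounded, then $\mu_k\to1$ and $t_k$ is bounded.

Suppose that $R_k\to0$. We may assume that $t_k\to t$. The coefficients $c_i^k=(1-\mu_k)w_i^k/|g_i(x^k)|$ tend to $0$ for $i\notin I(x)$. Lemma 2.1 gives $P_x(x^0-x)-tz\in N_0(x)$. Hence $P_x(x^0-x)\in N_0(x)$, contrary to (3). ∎

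For a unit vector $\nu\in T_xM$ and $0<\alpha<\pi/2$, put
$$C(\nu,\alpha)=\{z\in T_xM:\langle z,\nu\rangle>|z|\cos\alpha\}.$$
Let $\Sigma\subset\partial\Omega$ be closed and nonempty. Let $\nu$ be a continuous unit tangent field on an open subset of $M$ that contains all points of $\Omega$ near $\Sigma$. We call $\nu$ *outer at $\Sigma$* if, whenever $x^k\in\Omega$ tends to $x\in\Sigma$, all cluster values of $\nu(x^k)$ lie in $N_0(x)$.

**Lemma 2.3** (*Forbidden directions*) *Let $\nu$ be outer at $\Sigma$, and let $S\subset W$ be compact. There are $\alpha\in(0,\pi/2)$ and an open neighborhood $\mathcal U$ of $\Sigma$ in $M$ such that $G(x,\mu)+z\ne0$ whenever*
$$\omega^0\in S,\qquad x\in\mathcal U\cap\Omega,\qquad\mu\in[0,1],\qquad z\in C(\nu(x),\alpha)\cup\{0\}.$$

**Proof:** Otherwise there are equations $G_k(x^k,\mu_k)+t_kz^k=0$ with $t_k\ge0$, $\operatorname{dist}(x^k,\Sigma)\to0$ and $z^k-\nu(x^k)\to0$. A subsequence contradicts Lemma 2.2. ∎

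The next lemma shows that the assumptions determine the shape of $\Omega$.

**Lemma 2.4** *For every $a\in\Omega$ there is a diffeomorphism $y:\Omega\to\mathbb R^d$ with $y(a)=0$ such that, for $\rho=|y|^2$, the field $\nu=\operatorname{grad}\rho/|\operatorname{grad}\rho|$ is outer at $\partial\Omega$.*

**Proof:** Choose a smooth nonincreasing $\gamma:(0,\infty)\to[0,\infty)$ with $\gamma(t)=1/t$ for small $t$ and $\gamma(t)=0$ for $t\ge1$. For $0<\varepsilon<\min_i|g_i(a)|$, define
$$\rho(x)=\tfrac12|x-a|^2+\sum_i\gamma(-g_i(x)/\varepsilon).$$
This function is proper on $\Omega$ and has a nondegenerate minimum $0$ at $a$. Also,
$$\operatorname{grad}\rho=P_x(x-a)+\sum c_i\operatorname{grad}g_i,$$
where $c_i\ge0$, and $c_i=0$ if $|g_i(x)|\ge\varepsilon$.

For small $\varepsilon$, the point $a$ is the only critical point. Suppose instead that there are critical points $x^k\ne a$ for some $\varepsilon_k\to0$. By (3), some $c_i^k$ is positive for each $k$. Hence a subsequence tends to a point $x\in\partial\Omega$. Lemma 2.1 gives $P_x(a-x)\in N_0(x)$, contrary to (3).

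Fix such an $\varepsilon$, and take a Morse chart at $a$ in which $\rho=|y|^2$. Patch the field $\frac12\sum y_l\partial_{y_l}$ with $\rho\operatorname{grad}\rho/|\operatorname{grad}\rho|^2$ to obtain a field $X$ with $X\rho=\rho$. Its flow is complete because $\rho$ is proper. This flow extends the chart near $a$ to a diffeomorphism onto $\mathbb R^d$ with $\rho=|y|^2$. In particular, $\partial\Omega\neq\varnothing$.

Finally, let $x^k\to x\in\partial\Omega$. The coefficients $c_i$ tend to infinity for $i\in I(x)$, and the others stay bounded. By (A2′), $|\operatorname{grad}\rho(x^k)|\to\infty$. Lemma 2.1, applied to $c_i/|\operatorname{grad}\rho|$, shows that $\nu$ is outer. ∎

**Lemma 2.5** *The following hold for every $\omega^0\in W$.*

1) *The set $Z\cap\{\mu\ge\mu_0\}$ is compact for each $\mu_0>0$.*

2) *$L(\omega^0)$ is a nonempty set of stationary points of $F$.*

3) *If $L(\omega^0)=\{z\}$, where $z\in\Omega$ is a nondegenerate critical point of $F|_\Omega$, then the Morse index of $z$ is even.*

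**Proof:** Suppose that $(x^k,\mu_k)\in Z$, $\mu_k\ge\mu_0$ and $x^k\to x\in\partial\Omega$. Then
$$G(x^k,\mu_k)=-\frac{1-\mu_k}{\mu_k}\operatorname{grad}F(x^k)$$
is bounded. Lemma 2.2 with $t_k=0$ gives $\mu_k\to1$. Hence $G(x^k,\mu_k)\to0$, which the same lemma forbids. This proves 1).

If $(x^k,\mu_k)\in Z$ tends to $(x,0)$, then (4) gives $\mu_k\operatorname{grad}B(x^k)\to-\operatorname{grad}F(x)$. So $x$ is stationary by Lemma 2.1.

By (3), $x^0$ is the only zero of $E(\cdot,1)$, and its index is $1$. Fix $\mu_0\in(0,1)$. Let $A$ be a relatively open and closed subset of $Z\cap\{\mu=\mu_0\}$ that contains $\Gamma\cap\{\mu=\mu_0\}$. In a compact Hausdorff space, each component is the intersection of its open and closed neighborhoods. Hence some open and closed subset $Z'$ of $Z\cap\{\mu\ge\mu_0\}$ contains $(x^0,1)$ and meets $\{\mu=\mu_0\}$ only inside $A$. By homotopy invariance of the Brouwer degree on $\Omega\cong\mathbb R^d$, the zeros in $Z'\cap\{\mu=\mu_0\}$ have total index $1$.

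In particular, $A$ cannot be empty. So $\Gamma$ meets every level $\mu_0$, which proves 2).

In case 3), let $k$ be the Morse index. For small $\mu_0$, the implicit function theorem gives a unique zero $z(\mu_0)$ of $E(\cdot,\mu_0)$ in a fixed neighborhood of $z$, and its index is $(-1)^k$. Since $L(\omega^0)=\{z\}$, we may take $A=\{(z(\mu_0),\mu_0)\}$. Thus $(-1)^k=1$. ∎

We now come to the basic construction. It surrounds a given compact set by a fence on which the gradient points almost in a prescribed direction. Boundaries of sets are taken in $M$.

**Lemma 2.6** (*Fence*) *Let $O\subset M$ be open and $\beta\in C^\infty(O)$. Let $V,\xi,\nu$ be continuous tangent fields on $O$ with*
$$|\xi|=|\nu|=1,\qquad\langle\operatorname{grad}\beta,V\rangle>0,\qquad\langle\operatorname{grad}\beta,\xi\rangle=\langle\nu,\xi\rangle=0.\tag{5}$$
*Let $0<\alpha<\pi/2$, and put $U=V+2|V|\cot(\alpha/2)\,\xi$. For every compact $K\subset O$ and every $\varepsilon>0$, there are $\chi\in C_c^\infty(O)$ with $|\chi|\le\varepsilon$ and a compact set $Q$ with $K\subset Q\subset O$ such that $\sigma=\beta+\chi$ satisfies*
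$$\langle\operatorname{grad}\sigma,U\rangle>0\ \text{ on }O,\qquad\operatorname{grad}\sigma\in C(\nu,\alpha)\ \text{ on }\partial Q.\tag{6}$$

**Proof:** Consider the open cones
$$C'_x=\{z\in C(\nu(x),\alpha):\langle z,U(x)\rangle>0\}.$$
The vector $z=\nu+\tan(\alpha/2)\xi$ belongs to $C'_x$, since $|z|\le\sqrt2$ and $\langle z,U\rangle=\langle z,V\rangle+2|V|>0$. Therefore $C'_x$ contains a basis of $T_xM$. By continuity, each point of $O$ has a chart in which the gradients of all $d$ coordinate functions lie in $C'$ everywhere.

Cover $K$ by finitely many compact coordinate boxes in such charts, and let $Q$ be their union. List the faces of these boxes as $\Delta_1,\dots,\Delta_J$. They cover $\partial Q$. Each $\Delta_k$ lies in $\{\pi_k=0\}$, where $\pi_k$ is a coordinate function minus a constant. Thus $\operatorname{grad}\pi_k\in C'$ throughout the chart of $\pi_k$.

Choose a smooth $\eta_k\ge0$ with compact support in that chart and with $\eta_k=1$ on $\Delta_k$. For large $R$, put
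$$\chi=\frac1R\sum_k\eta_k\arctan(R^2\pi_k).$$
Then $\chi=O(1/R)$, and uniformly on $O$,
$$\operatorname{grad}\sigma=\operatorname{grad}\beta+\sum_kA_k\operatorname{grad}\pi_k+O(1/R),\qquad A_k=\frac{R\eta_k}{1+R^4\pi_k^2}\ge0.\tag{7}$$

On the compact union of the supports, $\langle\operatorname{grad}\beta,U\rangle=\langle\operatorname{grad}\beta,V\rangle$ has a positive lower bound. Every term of the sum in (7) has nonnegative inner product with $U$. Off the supports, $\sigma=\beta$. This proves the first part of (6) for large $R$.

The function $\Theta(z)=\langle z,\nu\rangle-|z|\cos\alpha$ is superadditive and positively homogeneous, and $\Theta(\operatorname{grad}\pi_k)>0$. On $\Delta_k$ we have $A_k=R$. There (7) gives
$$\Theta(\operatorname{grad}\sigma)\ge R\min_{\Delta_k}\Theta(\operatorname{grad}\pi_k)-O(1),$$
which is positive for large $R$. ∎

We next place infinitely many fences, so as to deal with all initial points. Fix the following data:

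- a nonempty closed set $\Sigma\subset\partial\Omega$ and a field $\nu$ that is outer at $\Sigma$;
- an open set $D\subset M$ with $D\cap\overline\Omega=\overline\Omega\setminus\Sigma$;
- a positive function $\beta\in C^\infty(D)$ that tends to $0$ as $x\to\Sigma$ within $\overline\Omega$.

A compact set $K\subset\overline\Omega\setminus\Sigma$ is *admissible of level $\ell$* if $\beta=\ell$ on $K$ and, on a neighborhood of $K$ in $D$, the field $\nu$ is defined and there are continuous tangent fields $V,\xi$ satisfying (5). We also require $V(x)$ and $\xi(x)$ to be orthogonal to $N_0(x)$ at the points $x\in\partial\Omega$ of that neighborhood.

**Proposition 2.7** *Let $\ell_0,\varepsilon>0$. Let $\mathcal K_1,\mathcal K_2,\dots$ be families of admissible sets, each containing sets of arbitrarily small level. Then there are $K_j\in\mathcal K_j$ with levels $\ell_j\to0$, and $F\in C^\infty(\mathbb R^n)$, with the following properties.*

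1) *$F=0$ on $\Sigma$ and $0<F<1$ on $\overline\Omega\setminus\Sigma$. The functions $F$ and $\beta$ have the same stationary points in $\overline\Omega\setminus\Sigma$.*

2) *There is a smooth $\varphi$, with $\varphi'>0$ on $(0,\infty)$ and $\varphi(\ell_0)>1-\varepsilon$, such that on $\overline\Omega\setminus\Sigma$ we have $F=\varphi(\beta)$ where $\beta\ge\ell_0$, and $F<\varphi(\ell_0)$ where $\beta<\ell_0$.*

3) *Let $f_1=\dots=f_p=F$, and let $S\subset W$ be compact. For all large $j$ there is a compact set $Q_j$, with $K_j\subset Q_j\subset D$, such that every $\omega^0\in S$ satisfies*
$$x^0\notin Q_j,\qquad E\ne0\ \text{ on }(\Omega\cap\partial Q_j)\times[0,1].\tag{8}$$
*Consequently $Y\cap K_j=\varnothing$.*

**Proof:** Choose compact sets $S_1\subset S_2\subset\cdots$ in $W$ such that every compact subset of $W$ lies in one of them. Let $\alpha_j$ and $\mathcal U_j$ be given by Lemma 2.3 for $S_j$. The function $\beta$ has a positive lower bound on $\overline\Omega\setminus\mathcal U_j$. We can therefore choose $K_j\in\mathcal K_j$ inductively so that
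$$\ell_j<\ell_{j-1}/4,\qquad K_j\subset\mathcal U_j,\qquad2\ell_j<\beta(x^0)\ \text{ for all }\omega^0\in S_j.$$

Take an open neighborhood $O_j\subset\mathcal U_j\cap\{\ell_j/2<\beta<2\ell_j\}$ of $K_j$ on which the admissibility conditions hold. The sets $O_j$ are pairwise disjoint and locally finite in $D$. Lemma 2.6 with angle $\alpha_j$ gives sets $Q_j$, fields $U_j$ and functions $\chi_j$ with $|\chi_j|\le\ell_j/4$. Put
$$\sigma=\beta+\sum_j\chi_j\in C^\infty(D).$$
Then $\beta/2\le\sigma\le3\beta/2$. Also $\sigma=\beta$ where $\beta\ge\ell_0$, and $\sigma<\ell_0$ where $\beta<\ell_0$.

At a stationary point in $O_j$, the gradient would be orthogonal to $U_j$. By (5) and (6), neither $\beta$ nor $\sigma$ has such a point. Near every point of $D$ outside the sets $O_j$, the two functions agree. So they have the same stationary points.

It remains to obtain smoothness at $\Sigma$. Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. Extend $\psi(\sigma-1/k)$ smoothly from $D$ to an open subset of $\mathbb R^n\setminus\Sigma$. Multiply it by a cutoff function that is compactly supported in this open set and equals $1$ on the compact set $\{x\in\overline\Omega\setminus\Sigma:\sigma\ge1/k\}$. The result $\Psi_k\in C_c^\infty(\mathbb R^n)$ vanishes on $\Sigma$ and equals $\psi(\sigma-1/k)$ on $\overline\Omega\setminus\Sigma$.

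With $\varepsilon_k=2^{-k}/(1+\|\Psi_k\|_{C^k})$ and a constant $A>0$, define
$$F=1-\exp\Big(-A\sum_{k\ge1}\varepsilon_k\Psi_k\Big),\qquad\varphi(t)=1-\exp\Big(-A\sum_{k\ge1}\varepsilon_k\psi(t-1/k)\Big).$$
Both functions are smooth, $\varphi'>0$ on $(0,\infty)$, and $\varphi(\ell_0)>1-\varepsilon$ for large $A$. On $\overline\Omega\setminus\Sigma$ we have $F=\varphi(\sigma)$. The identity $\operatorname{grad}F=\varphi'(\sigma)\operatorname{grad}\sigma$ holds on $\Omega$, and by continuity on $\overline\Omega\setminus\Sigma$. This proves 1) and 2).

Let $\omega^0\in S_j$. Then $x^0\notin O_j$. On $\Omega\cap\partial Q_j$ we have $\operatorname{grad}F\in C(\nu,\alpha_j)$, so $E(\cdot,0)\ne0$ there. For $\mu>0$, Lemma 2.3 gives
$$E/\mu=G+\frac{1-\mu}{\mu}\operatorname{grad}F\ne0$$
on the same set. This proves (8). The connected set $Y$ contains $x^0\notin Q_j$ and misses $\partial Q_j$, so it misses $Q_j$. ∎

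**Theorem 2.8** (*Convergence to the worst point*) *Let $d$ be even, and let $a\in\Omega$. There is $F\in C^\infty(\mathbb R^n)$ such that* (MOP) *with $f_1=\dots=f_p=F$ has the following properties.*

1) *The point $a$ is the unique maximizer of $F$ on $\overline\Omega$, and the Hessian of $F|_\Omega$ at $a$ is negative definite.*

2) *The efficient set is $\partial\Omega$, and the set of KKT points is $\partial\Omega\cup\{a\}$.*

3) *$L(\omega^0)=\{a\}$ for every $\omega^0\in W$.*

**Proof:** Take $y,\rho,\nu$ from Lemma 2.4, and put
$$\Sigma=\partial\Omega,\qquad D=\Omega,\qquad\beta=e^{-\rho},\qquad V=\operatorname{grad}\beta,\qquad\ell_0=\tfrac12.\tag{9}$$
Since $d$ is even, the field with components $(-y_2,y_1,\dots,-y_d,y_{d-1})$ is tangent to the levels of $\rho$ and vanishes only at $a$. Let $\xi$ be its normalization. Then every level set $\{\beta=\ell\}$ with $0<\ell<1$ is admissible.

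Apply Proposition 2.7 with each $\mathcal K_j$ equal to the family of these level sets. The only stationary point of $\beta$ in $\Omega$ is its nondegenerate maximizer $a$. So 1) and 2) follow from the first two parts of the proposition.

Fix $\omega^0$. For large $j$, the connected set $Y$ misses $\{\beta=\ell_j\}$, and $\beta(x^0)>\ell_j$. Hence $\beta>\ell_j$ on $Y$, and $L(\omega^0)$ does not meet $\partial\Omega$. By Lemma 2.5, $L(\omega^0)=\{a\}$. ∎

The theorem applies, for example, to the unit disk with the single constraint $|x|^2-1\le0$.

The objectives can also be made to conflict. Add a variable $t$ with the constraint $t^2-1\le0$, and take the two objectives $F(x)+(t\pm\frac12)^2$. The assumptions still hold, and the efficient set is $\partial\Omega\times[-\frac12,\frac12]$. The $x$-part of (4) is unchanged, so every limit point of every path has $x=a$.

**Corollary 2.9** (*Stability*) *Let $d$ be even, let $F$ be the function constructed in Theorem 2.8, and let $S\subset W$ be compact. There is $\delta>0$ with the following property. If $\|f_i-F\|_{C^2(\overline\Omega)}<\delta$ for all $i$, then for every $\omega^0\in S$ the set $L(\omega^0)$ consists of the unique maximizer of $\sum\lambda_i^0f_i$ on $\overline\Omega$. Every point of $\partial\Omega$ is strictly better than this point in all objectives.*

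*In particular, for every Borel probability law on $W$ and every $\varepsilon>0$, there are polynomial objectives for which this happens with probability at least $1-\varepsilon$.*

**Proof:** Fix $j$ such that (8) holds and $\beta(x^0)>\ell_j$ for all $\omega^0\in S$. Here $Q_j\subset\Omega$, so $|E|$ has a positive lower bound on $\partial Q_j\times[0,1]$, uniformly over $S$. For small $\delta$, (8) therefore remains true with $\widetilde F=\sum\lambda_i^0f_i$ in place of $F$. As before, $L(\omega^0)$ is a nonempty set of critical points of $\widetilde F|_\Omega$ in the compact set $\{\beta\ge\ell_j\}$.

In that set $F$ has one critical point, which is interior and nondegenerate. For small $\delta$, the function $\widetilde F$ also has exactly one critical point $z$ there. All maximizers of $\widetilde F$ on $\overline\Omega$ lie near $a$, so they equal $z$. For small $\delta$ we also have $f_i(z)>F(a)/2>f_i(x)$ for all $x\in\partial\Omega$.

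For the last assertion, choose $S$ of probability at least $1-\varepsilon$ and approximate $F$ in $C^2$ by polynomials. ∎

By part 3) of Lemma 2.5, the conclusion of Theorem 2.8 is impossible when $d$ is odd. The next theorem has no parity restriction.

**Theorem 2.10** (*Convergence to a strict saddle*) *Let $d\ge3$ and $\varepsilon>0$. There are $F\in C^\infty(\mathbb R^n)$, a smooth closed curve $\Sigma\subset\partial\Omega$ and a point $b\in\partial\Omega\setminus\Sigma$ such that* (MOP) *with $f_1=\dots=f_p=F$ has the following properties.*

1) *$\min_{\overline\Omega}F=0$, $\max_{\overline\Omega}F<1$ and $F(b)>1-\varepsilon$. Near $b$ the set $\partial\Omega$ is a smooth hypersurface of $M$, and $b$ is a nondegenerate critical point of $F|_{\partial\Omega}$ of Morse index $2$.*

2) *The efficient set is $\Sigma$, and the set of KKT points is $\Sigma\cup\{b\}$.*

3) *$L(\omega^0)=\{b\}$ for every $\omega^0\in W$.*

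**Proof:** a) Choose $b\in\partial\Omega$ with $|I(b)|$ minimal. By (A2′), there are coordinates $(y,r)\in\mathbb R^{d-1}\times\mathbb R$ on $M$, centered at $b$, with $\partial_rg_i<0$ for $i\in I(b)$. Locally each of these constraints reads $r\ge r_i(y)$. The active set at $(y,\max_ir_i(y))$ is a nonempty subset of $I(b)$, so it equals $I(b)$. Hence all the $r_i$ coincide.

After a change of coordinates, $\overline\Omega=\{r\ge0\}$ near $b$. On $\{r=0\}$, the cone $N_0$ is the ray spanned by $\nu=-\operatorname{grad}r/|\operatorname{grad}r|$.

b) By (3), $b$ is the only stationary point of $\theta_0=\frac12|x-b|^2$. The field $X=r\partial_r+\sum y_l\partial_{y_l}$ is tangent to $\{r=0\}$, and $X\theta_0>0$ on a small punctured coordinate ball. Let $\zeta_0\ge0$ be a cutoff function with compact support in the ball and equal to $1$ near $b$. Put $\theta=\theta_0+\tau r\zeta_0$.

For small $\tau>0$, we have $X\theta>0$ on the part of the punctured ball where $r\ge0$. So $b$ is the only stationary point of $\theta$, and $\partial_r\theta(b)=\tau>0$. Take $\theta(y,r)-\theta(y,0)$ as the new coordinate $r$, and apply the Morse lemma to $\theta(y,0)$. The description in a) is preserved, and $\theta=r+|y|^2$ on a coordinate box around $b$.

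c) Write $y=(y',y'')$ with $y'\in\mathbb R^2$. Choose a smooth function $\kappa$ with $\kappa'<-1$ on $[0,1)$, $\kappa'>-1$ on $(1,\infty)$ and $\kappa=0$ on $[2,\infty)$. Let $\zeta(y'',r)$ be a cutoff function with small support that equals $1$ near $0$. For small $\delta>0$, the function
$$\beta=\theta+\delta\,\kappa(|y'|^2/\delta)\,\zeta(y'',r)$$
differs from $\theta$ only on a compact part of the box.

For small $\delta$ we also have $\partial_r\beta>0$ in the box, and $\langle y'',\partial_{y''}\beta\rangle>0$ where $r=0$ and $y''\ne0$. Where $r=0$ and $y''=0$, we have $\partial_{y'}\beta=2\big(1+\kappa'(|y'|^2/\delta)\big)y'$. Thus the stationary points of $\beta$ are $b$ and the points of
$$\Sigma=\{r=0,\ y''=0,\ |y'|^2=\delta\}.$$
At $b$, the Hessian of $\beta|_{\partial\Omega}$ is nondegenerate of index $2$. So the set of minimizers of $\beta$ on $\overline\Omega$ is $\Sigma$. Subtract a constant to make $\beta=0$ on $\Sigma$, and put $D=\{x\in M:\beta>0\}$.

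d) Near $\Sigma$ we have $\beta=r+\beta_0(y)$, where $\beta_0$ is invariant under rotations of $y'$. Let $\xi$ be the normalization of $y_1\partial_{y_2}-y_2\partial_{y_1}$, and put
$$V=r\partial_r+\sum_l(\partial_{y_l}\beta_0)\partial_{y_l}.$$
Both fields are tangent to $\{r=0\}$, and $\xi\beta=\xi r=0$. Moreover, $V\beta=r+|\nabla\beta_0|^2>0$ at the points of $\overline\Omega\setminus\Sigma$ near $\Sigma$. The field $\nu$ is outer at $\Sigma$. Hence $\{x\in\overline\Omega:\beta=\ell\}$ is admissible for all small $\ell>0$.

Apply Proposition 2.7 to these level sets, with $\ell_0=\beta(b)/2$. This gives 1) and 2). For each $\omega^0$ and all large $j$, we have $\beta>\ell_j$ on $Y$. So $L(\omega^0)$ misses $\Sigma$, and Lemma 2.5 gives $L(\omega^0)=\{b\}$. ∎

In odd dimension, the fences of Theorem 2.8 can be closed except for one small opening each. We are free to choose where the openings lie.

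**Theorem 2.11** (*Accumulation at the whole boundary*) *Let $d\ge3$ be odd, and let $a\in\Omega$. There is $F\in C^\infty(\mathbb R^n)$ with properties* 1) *and* 2) *of Theorem 2.8 such that, for $f_1=\dots=f_p=F$ and every $\omega^0\in W$,*
$$\partial\Omega\subset L(\omega^0)\subset\partial\Omega\cup\{a\}.$$
*If $0$ is a regular value of $H_{\omega^0}$, then $L(\omega^0)=\partial\Omega$.*

**Proof:** Use the data (9). Choose a sequence $b_j\in\partial\Omega$ that has every point of $\partial\Omega$ as a cluster point. Let $\mathcal B_j$ be the open ball of radius $1/j$ about $b_j$. Since $b_j$ is the endpoint of a curve in $\Omega$, the level set $\{\beta=\ell\}$ meets $\mathcal B_j$ for all small $\ell$. Let $\mathcal K_j$ consist of the sets $\{\beta=\ell\}\setminus\mathcal B_j$ for these $\ell$.

Each of these sets is admissible. In the coordinates of Lemma 2.4, it misses a closed ray from the origin. By stereographic projection, the complement of that ray is diffeomorphic to $\mathbb R^{d-1}\times(0,\infty)$, with $\rho$ as the last coordinate. The normalized first coordinate field serves as $\xi$. Let $F$ be given by Proposition 2.7. Properties 1) and 2) follow as before, and Lemma 2.5 gives $L(\omega^0)\subset\partial\Omega\cup\{a\}$.

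If $\inf_Y\beta>0$, then $L(\omega^0)=\{a\}$. This contradicts Lemma 2.5, because $a$ has odd index $d$. Hence $\inf_Y\beta=0$, and $Y$ meets $\{\beta=\ell_j\}$ for all large $j$. Since $Y$ misses $K_j$, there are points $(x^j,\mu_j)\in\Gamma$ with $x^j\in\mathcal B_j$. Part 1) of Lemma 2.5 gives $\mu_j\to0$. Therefore $\partial\Omega\subset L(\omega^0)$.

Now let $0$ be a regular value, so that $\Gamma$ is a connected one-dimensional manifold with boundary point $(x^0,1)$. Near $(a,0)$, the zeros of $E$ with $\mu\ge0$ form a single arc, by the implicit function theorem. If $a\in L(\omega^0)$, then $\Gamma\cup\{(a,0)\}$ is a connected one-dimensional manifold with two boundary points. It is then compact, contrary to $\inf_Y\beta=0$. ∎

Finally, we show that failure to reach efficient solutions from every initial point, or even from almost every one, cannot occur with analytic data.

**Theorem 2.12** (*Analytic data*) *Let $f,g,h$ be real-analytic near $\overline\Omega$. Fix $\lambda^0\in\Lambda^{++}$, and let $x^*$ minimize $F=\sum\lambda_i^0f_i$ on $\overline\Omega$. There is $\delta>0$ such that, for every initial point with these weights, $|x^0-x^*|<\delta$ and $|u^0|<\delta$, all points of $L(\omega^0)$ minimize $F$ on $\overline\Omega$. In particular, they are efficient.*

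**Proof:** We may assume that $F(x^*)=0$. The sets and maps below are definable in the o-minimal structure of globally subanalytic sets. We use monotonicity, definable choice and analytic cell decomposition in this structure (Ref. [15]).

We also use the Puiseux theorem with parameters (Ref. [16]). It states that if $x(r,\tau)$ is bounded, subanalytic and analytic on a rectangle $J\times(0,\tau_0)$, then for some integer $k\ge1$ and all $\bar r$ outside a nowhere dense subset of $J$, the map $(r,\vartheta)\mapsto x(r,\vartheta^k)$, $\vartheta>0$, extends analytically to a neighborhood of $(\bar r,0)$.

a) The function $F$ has finitely many stationary values. Otherwise there is a definable curve of stationary points with $F(x(t))=t$. On a subinterval it is $C^1$ and has constant active set. There $x'(t)$ is orthogonal to $N_0(x(t))$, so $(F\circ x)'=0$, a contradiction. Hence all stationary points near $x^*$ are minimizers.

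b) Call $x\in\Omega$ a *$\tau$-point* if there are $y\in\mathbb R^n$, $t\ge0$ and $c\in\mathbb R^m_+$ such that
$$P_x(x-y)+t\operatorname{grad}F(x)+\sum c_i\operatorname{grad}g_i(x)=0,\qquad|y-x^*|\le\tau,\qquad c_i|g_i(x)|\le\tau.\tag{10}$$
Call $r>0$ *bad* if the sphere $|x-x^*|=r$ contains a $\tau$-point for every $\tau>0$. We claim that no sufficiently small $r$ is bad.

Otherwise the definable set of bad radii contains an interval $(0,r_0)$. For $0<r<r_0$ and $0<\tau<1$, choose definably a $\tau$-point $x(r,\tau)$ on the sphere of radius $r$. Put $x_0(r)=\lim_{\tau\downarrow0}x(r,\tau)$. The function $F(x_0(r))$ is nonnegative and tends to $0$ with $r$. After reducing $r_0$, it is either identically zero or has positive derivative on $(0,r_0)$.

By cell decomposition and the Puiseux theorem, $X(r,\vartheta)=x(r,\vartheta^k)$ extends analytically near some point $(\bar r,0)$ with $0<\bar r<r_0$. Move $\bar r$ slightly if necessary. Then each function $A$ among $F\circ X$ and the $g_i\circ X$ is either identically zero, or equal to $\vartheta^j$ times an analytic function that does not vanish at $(\bar r,0)$. Here $j\ge0$ depends on $A$. In the second case, for $r=\bar r$ and $\vartheta\downarrow0$,
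$$\partial_rA=O(|A|),\qquad\vartheta\,\partial_\vartheta A=(j+o(1))A.\tag{11}$$

Take the inner products of (10) at $x=X(\bar r,\vartheta)$ with the tangent vectors $\partial_rX$ and $\vartheta\,\partial_\vartheta X$. By (10) and (11), the terms containing $c_i$ tend to $0$. Since $|X-x^*|=r$ and $y\to x^*$, we obtain
$$\bar r+t\,\partial_r(F\circ X)\to0,\qquad t\,\vartheta\,\partial_\vartheta(F\circ X)\to0,\tag{12}$$
where $t\ge0$ depends on $\vartheta$. There are three cases.

1. If $F\circ X\equiv0$, then (12) gives $\bar r=0$.
2. If $F\circ X$ has exponent $j\ge1$, then (11) and the second limit give $t\,(F\circ X)\to0$. Hence $t\,\partial_r(F\circ X)\to0$, and again $\bar r=0$.
3. If $j=0$, then $F(x_0(\bar r))>0$, so $\partial_r(F\circ X)(\bar r,0)>0$. The first expression in (12) is then at least $\bar r$ for small $\vartheta$.

Each case is a contradiction, and the claim follows.

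c) Choose $r>0$ that is not bad and is so small that all stationary points with $|x-x^*|\le r$ are minimizers. Choose $\tau>0$ such that the sphere of radius $r$ contains no $\tau$-point. For small $\delta$, the initial points in the statement satisfy $|x^0-x^*|<\min(r,\tau)$ and $w_i\le\tau$.

Dividing (4) by $\mu$ shows that every point of $Y$ is a $\tau$-point. So the connected set $Y$ stays inside the sphere. By Lemma 2.5, all points of $L(\omega^0)$ are minimizers of $F$. They are efficient because $\lambda^0>0$. ∎

By Fubini's theorem, the initial points that lead to efficient solutions of an analytic problem therefore never form a null set. Corollary 2.9 shows that in even dimension their probability has no positive lower bound, even for fixed constraints and polynomial objectives. For $C^\infty$ objectives, Theorems 2.8 and 2.10 show that there may be no such initial point at all, on any feasible set of dimension at least two that satisfies (A1), (A2′) and (A3).
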